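\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Str}{\mathit{Str}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\ST}{\mathit{ST}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\prop}[1]{\mathsf{#1}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\pas}{\mathrm{pas}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\begin{frontmatter}

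\title{The Limits of Compositional Model Reduction\\ for Memoryless Strategic Abilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belardinelli, Condurache, Dima, Jamroga and Knapik introduced a bisimulation that preserves the ATL$^*$ abilities of a coalition under imperfect information and imperfect recall. We determine how far this guarantee extends when the reduced model is one factor of a synchronous product of finite game structures. For a single agent it extends to every product. For two agents it fails, and we prove tight bounds on the cost of recovering it. Given two structures \emph{and a bisimulation between them}, deciding whether they stay logically equivalent for every choice of the other factor is PSPACE-complete. The problem is NEXPTIME-complete if the coalition has no choices in the other factor, and undecidable if that factor ranges over finite private memories. The two upper bounds come from exact characterisations, in which each agent translates her strategy on her own. We also exhibit structures with $n^2+1$ states that are bisimilar to a five-state structure, although anything that can replace them in all products has at least $n^2$ states. All results hold for both the objective and the subjective semantics.
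\end{abstract}

\end{frontmatter}

\section{Introduction}

Alternating-time temporal logic ATL$^*$ \cite{AHK02} describes what coalitions of agents can enforce. Under imperfect information its model checking problem is undecidable for perfect recall \cite{DT11}, and decidable but expensive for memoryless strategies \cite{Sch04}. It therefore pays to shrink a model before checking it. For memoryless strategies, Belardinelli, Condurache, Dima, Jamroga and Knapik \cite{BCDJK} defined a bisimulation for a coalition $A$, proved that it preserves all ATL$^*$ formulas about $A$, and applied it to the ThreeBallot voting protocol. They showed that bisimilarity is NP-hard and belongs to $\Sigma_5^P$.

As those authors point out, large models usually arise as products of components. One would like to reduce a component once, and then use the result in any product: next to a second session of the protocol, next to further participants, or next to variables that give the agents some memory. The preservation theorem of \cite{BCDJK} concerns only the model as a whole. In this paper we ask how far it can be improved in this direction.

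The obstacle lies in the \emph{strategy simulators} of \cite{BCDJK}, which translate joint strategies into joint strategies. Suppose that another component tells each agent something in private. Then no agent knows which joint strategy is being played in the reduced component, and so nobody can apply the translation. The translation has to be carried out by each agent separately. We identify exactly what such a translation must satisfy, and we show that it is hard to decide whether one exists, even when a joint translation is given.

\subsection{Structure of the Paper and Technical Contributions}

Section~\ref{sec:setting} recalls the logic and the bisimulation of \cite{BCDJK}, and defines equivalence in a class of \emph{contexts}, that is, of second factors in a synchronous product. All structures are finite, and all formulas concern one fixed nonempty coalition.

Section~\ref{sec:bisim} introduces two kinds of decentralised bisimulation. One characterises equivalence in all contexts, which is the coarsest congruence for products that preserves the formulas. The other characterises equivalence in \emph{passive} contexts, where the coalition observes but has no choices (Theorems~\ref{thm:sound} and~\ref{thm:complete}). We deduce that the bisimulation of \cite{BCDJK} is sound in all contexts for a single agent (Proposition~\ref{prop:single}). For two agents, it can shrink a model to constant size when no reduction that is sound in all contexts saves more than one state (Theorem~\ref{thm:size}).

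Section~\ref{sec:complexity} proves our main result, Theorem~\ref{thm:main}:
\begin{center}
\begin{tabular}{l|l}
Contexts & Equivalence in all these contexts is\\ \hline
arbitrary & PSPACE-complete\\
passive & NEXPTIME-complete\\
private memories & undecidable (co-r.e.-complete)
\end{tabular}
\end{center}
The lower bounds hold for two agents, and for two structures on the same states between which the \emph{identity} is a bisimulation. In \cite{BCDJK}, the exponential size of strategy simulators turns out to be harmless for complexity. The second row shows that it is harmful once the agents have private signals. We also show that the smallest passive context separating two bisimilar structures can be superpolynomially large (Theorem~\ref{thm:large}). Section~\ref{sec:conclusions} concludes.

\subsection{Related Work}

{\bf Bisimulations for strategic abilities.} Alternating bisimulations for perfect information are due to \cite{AHKV98}. The work closest to ours is \cite{BCDJK}, from which we take the setting, the idea of a strategy simulator, and the induction behind Lemma~\ref{lem:match}. Gardy and Deng \cite{GD19} give simulations for imperfect information that are complete on restricted classes of systems. In \cite{BDMT20}, a history-based bisimulation is shown to have the Hennessy--Milner property for a common knowledge semantics with perfect recall, and to be undecidable. These results compare closed systems. Assume-guarantee reasoning for memoryless abilities, without the next operator or nested modalities, is studied in \cite{MJK}. We know of no earlier characterisation of the congruence induced by ATL$^*$ with imperfect information and imperfect recall.

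{\bf Origins of the techniques.} Comparing systems in all contexts is classical in process theory \cite{DH84}. Our test context, which hands out instructions and collects reports, resembles the dummy adversary of universal composability \cite{Can01}. One simulator per party is used in \cite{CV12}, and agent-wise garblings are used to compare information structures in one-shot team games in \cite{LRS10}. The pairs of maps in Lemma~\ref{lem:normal} are container morphisms \cite{AAG05}, also known as lenses. Questioning two isolated agents about a computation or a tiling goes back to \cite{PR79,BGIZ02}. Our reductions must in addition produce bisimilar structures, and control all nested formulas in all contexts of a class.

\section{The Formal Setting}\label{sec:setting}

\subsection{Game Structures and ATL$^*$}

A \emph{concurrent game structure with imperfect information} (iCGS) $\G$ has finite sets $Ag$ of agents, $AP$ of atoms, $S$ of states and $Act$ of actions, and a labelling $\pi:S\to 2^{AP}$. Each agent $i$ has an equivalence relation $\sim_i$ on $S$. Its classes $[s]_i$ are her \emph{observations}, and $O_i$ is the set of them. For $o\in O_i$, a nonempty set $d(i,o)\subseteq Act$ lists her enabled actions. The transition relation gives a state at least one successor under each enabled joint action, and none under the others. Inputs to algorithms list all these components explicitly.

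Throughout, $A\subseteq Ag$ is a nonempty coalition. A \emph{strategy} $\sigma_i\in\Str_i(\G)$ chooses an action $\sigma_i(o)\in d(i,o)$ for each $o\in O_i$. Unless an agent is named, a strategy is a tuple $\sigma=(\sigma_i)_{i\in A}$. We write $\suc(s,\sigma)$ for the set of successors of $s$ under the joint actions in which each $i\in A$ plays $\sigma_i([s]_i)$. An infinite sequence of states $s_0s_1\ldots$ is a \emph{run following} $\sigma$ if $s_{t+1}\in\suc(s_t,\sigma)$ for all $t$. It is an \emph{outcome of $\sigma$ at $q$} if also $s_0\in E(q)$, where
\[
E(q)=\{q\}\ \text{ (objective semantics)},\qquad
E(q)=\bigcup_{i\in A}[q]_i\ \text{ (subjective semantics)}.
\]
We fix either semantics. Every statement below holds for both.

The \emph{$A$-formulas} $\varphi$ and the path formulas $\psi$ are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\coop A\psi,
\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid X\psi\mid\psi\,U\,\psi .
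\]
Temporal operators, including the derived operator $G$, have their usual meaning. A state $q$ satisfies $\coop A\psi$ if some strategy \emph{enforces} $\psi$ at $q$, that is, all its outcomes at $q$ satisfy $\psi$. For iCGS $\G,\G'$ with the same agents and atoms, $(\G,q)\equiv(\G',q')$ means that $q$ and $q'$ satisfy the same $A$-formulas.

\subsection{Bisimulations}

Let $C_A(q)$ be the class of $q$ under the transitive closure of $\bigcup_{i\in A}\sim_i$.

\begin{definition}[{\cite[Def.~5]{BCDJK}}]\label{def:old}
A relation $R\subseteq S\times S'$ is an \emph{$A$-simulation} if $qRq'$ implies the following.
\begin{itemize}
\item[(a)] $\pi(q)=\pi'(q')$.
\item[(b)] If $i\in A$ and $r'\sim'_i q'$, then $rRr'$ for some $r\sim_i q$.
\item[(c)] For each strategy $\sigma$ of $\G$ there is a strategy $\sigma'$ of $\G'$ such that, whenever $r\in C_A(q)$, $r'\in C_A(q')$ and $rRr'$, each $s'\in\suc(r',\sigma')$ has some $s\in\suc(r,\sigma)$ with $sRs'$.
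\item[(d)] If $rRq'$, then $C_A(r)=C_A(q)$.
\end{itemize}
It is an \emph{$A$-bisimulation} if $R$ and $R^{-1}$ are $A$-simulations.
\end{definition}

In (c), only the restrictions of $\sigma$ and $\sigma'$ to $C_A(q)$ and $C_A(q')$ matter. The map between these restrictions is the strategy simulator of \cite{BCDJK}. By \cite[Theorem~8]{BCDJK}, $A$-bisimilar states satisfy the same $A$-formulas. We isolate the last step of that proof.

\begin{lemma}\label{lem:match}
Let $R\subseteq S\times S'$ relate only states with equal labels. Suppose that for all $qRq'$ and every strategy $\sigma$ of $\G$, there is a strategy $\sigma'$ of $\G'$ such that every outcome of $\sigma'$ at $q'$ is pointwise related to an outcome of $\sigma$ at $q$. Suppose the same of $R^{-1}$. Then $qRq'$ implies $(\G,q)\equiv(\G',q')$.
\end{lemma}
\begin{proof}
By simultaneous induction, related states agree on $A$-formulas and pointwise related runs agree on path formulas. The only nontrivial case is $\coop A\psi$. If $\sigma$ enforces $\psi$ at $q$, then $\sigma'$ enforces $\psi$ at $q'$ by the induction hypothesis. The converse is symmetric.
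\end{proof}

\subsection{Products and Contexts}

A \emph{context} for $\G$ is an iCGS $\cH$ with the same agents and a disjoint set of atoms. In the \emph{product} $\G\times\cH$, states, observations and actions are pairs. Actions are enabled and transitions are taken componentwise, and the label of $(s,h)$ is the union of the labels of $s$ and $h$. The product is associative and commutative up to isomorphism.

We consider three classes of contexts.
\begin{itemize}
\item The class $\all$ contains every context.
\item The class $\pas$ contains the \emph{passive} contexts, in which each agent of $A$ has exactly one enabled action in each state.
\item The class $\mem$ contains the \emph{private memories} $\M_k$, $k\ge1$. The states of $\M_k$ are the tuples in $\{1,\dots,k\}^A$, and there are no atoms. Each $i\in A$ observes only her own coordinate, and her action is its next value. The other agents have one action and one observation.
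\end{itemize}

\begin{definition}
For a class $C$ of contexts, $(\G,q)\cong_C(\G',q')$ means that $(\G\times\cH,(q,h))\equiv(\G'\times\cH,(q',h))$ for every $\cH\in C$ and every state $h$ of $\cH$.
\end{definition}

We omit $\G$ and $\G'$ when they are clear. Each class contains the one-state context $\M_1$, so each of the three relations implies $\equiv$. By associativity, $\cong_\all$ is the coarsest relation that implies $\equiv$ and is preserved by products.

\begin{example}\label{ex:xor}
Let $Ag=A=\{1,2\}$. The structures $\G$ and $\G'$ have four fully observable states. They move from $q$ to a state $g$, where the agents choose bits $a_1,a_2$, and then to one of two sinks. The sink labelled $p$ is reached in $\G$ iff $a_1\ne a_2$, and in $\G'$ iff $a_1=1$. In both structures the coalition can select either sink, so the identity is an $A$-bisimulation.

Let $\cH_{\mathrm{bits}}$ be the passive context with states $(x_1,x_2)\in\{0,1\}^2$ and all possible transitions, in which agent $i$ observes $x_i$ and the atom $\prop{in}_{x_1x_2}$ names the current state. Consider
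\[
\coop A\,X\big((\prop{in}_{01}\vee\prop{in}_{10})\leftrightarrow Xp\big).
\]
In $\G\times\cH_{\mathrm{bits}}$ this holds at every $(q,h)$, since each agent can play the bit she sees. In $\G'\times\cH_{\mathrm{bits}}$ it fails there, since $a_1$ cannot depend on $x_2$.
\end{example}

\section{Decentralised Simulations and Bisimulations}\label{sec:bisim}

\subsection{Decentralised Strategy Simulators}

\para{Signals.} Once a strategy in $\G\times\cH$ is fixed, what agent $i$ sees in $\cH$ determines the strategy that she currently uses in $\G$. We therefore define her set of \emph{signals} as $Z_i=\Str_i(\G)\cup\{*\}$, and put $Z=\prod_{i\in A}Z_i$. The extra signal $*$ stands for what she sees in $\cH$ at the state where the formula is evaluated.

Given a strategy $\sigma$ of $\G$, each $z\in Z$ determines a strategy $\bar z$ of $\G$: we put $\bar z_i=\sigma_i$ if $z_i=*$, and $\bar z_i=z_i$ otherwise. In the objective semantics, let $E(q,z)=\{q\}$ if all components of $z$ are $*$, and $E(q,z)=\emptyset$ otherwise. In the subjective semantics, let $E(q,z)=\bigcup_{i:z_i=*}[q]_i$.

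\begin{definition}\label{def:new}
Let $R\subseteq S\times S'$ and $qRq'$, and let $\sigma$ be a strategy of $\G$. A \emph{decentralised simulator} is a family of maps $\ST_i:Z_i\to\Str_i(\G')$, $i\in A$. We write $\ST(z)=(\ST_i(z_i))_{i\in A}$. The simulator is \emph{correct for $(q,q',\sigma)$} if, for all $m\ge1$, all $z^0,\dots,z^{m-1}\in Z$ and all $s'_0,\dots,s'_m$ with
\begin{equation}\label{eq:one}
s'_0\in E(q',z^0),\qquad s'_{t+1}\in\suc(s'_t,\ST(z^t))\quad(t<m),
\end{equation}
there are $s_0,\dots,s_m$ with
\begin{equation}\label{eq:two}
s_0\in E(q,z^0),\qquad s_{t+1}\in\suc(s_t,\bar z^t)\quad(t<m),\qquad s_tRs'_t\quad(t\le m).
\end{equation}
A simulator \emph{with reports} also has maps $\rho_i:Z_i\times O'_i\to O_i$. For it to be correct, the states $s_t$ must in addition satisfy
\begin{equation}\label{eq:three}
[s_t]_i=\rho_i(z^t_i,[s'_t]_i)\qquad(i\in A,\ t<m).
\end{equation}

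The relation $R$ is a \emph{decentralised simulation (with reports)} if related states have equal labels, and for all $qRq'$ and all $\sigma$ there is a correct simulator (with reports). It is a \emph{decentralised bisimulation (with reports)} if this holds for both $R$ and $R^{-1}$.
\end{definition}

Thus each agent translates her own strategy, and the translation must work however the signals change over time. Reports let her also reconstruct what she would have seen in $\G$. She needs this when she has decisions to make in the context.

\subsection{Preservation Theorem}

\begin{theorem}\label{thm:sound}
Let $R$ be a decentralised bisimulation and $qRq'$. Then $q\cong_\pas q'$. If $R$ is a decentralised bisimulation with reports, then $q\cong_\all q'$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:match} to the relation that links $(s,h)$ and $(s',h)$ whenever $sRs'$. By symmetry, one direction suffices. Take any $qRq'$, a state $h$ of the context $\cH$, and a strategy $\tau$ of $\G\times\cH$. Write $\tau_i(o,\omega)=(\alpha_i(o,\omega),\beta_i(o,\omega))$, where $\omega$ is an observation in $\cH$.

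Put $\sigma_i=\alpha_i(\cdot,[h]_i)$. Let $z_i(\omega)=*$ if $\omega=[h]_i$, and $z_i(\omega)=\alpha_i(\cdot,\omega)$ otherwise. In both cases this signal determines the strategy $\alpha_i(\cdot,\omega)$. Take a correct simulator for $(q,q',\sigma)$ and define
\[
\tau'_i(o',\omega)=\Big(\ST_i(z_i(\omega))(o'),\ \beta_i\big(\rho_i(z_i(\omega),o'),\omega\big)\Big).
\]
If $\cH$ is passive, the second component is the only enabled action, and $\rho_i$ is not needed.

Let $(s'_t,h_t)_{t\ge0}$ be an outcome of $\tau'$ at $(q',h)$, and put $z^t_i=z_i([h_t]_i)$. Then \eqref{eq:one} holds for every $m$. By K\"onig's lemma, a single infinite sequence $(s_t)_{t\ge 0}$ satisfies \eqref{eq:two} for every $m$, and also \eqref{eq:three} if there are reports.

The state $(s_0,h_0)$ lies in $E((q,h))$. Indeed, in the objective semantics it equals $(q,h)$. In the subjective semantics, some $i$ has $s_0\sim_i q$ and $z_i^0=*$, and the latter means $h_0\sim_i h$. By \eqref{eq:two}, the step from $s_t$ to $s_{t+1}$ agrees with $\tau$ at $(s_t,h_t)$. By \eqref{eq:three}, or by passivity, $\tau$ at $(s_t,h_t)$ and $\tau'$ at $(s'_t,h_t)$ play the same actions in $\cH$. Hence $(s_t,h_t)_{t\ge0}$ is an outcome of $\tau$ at $(q,h)$.
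\end{proof}

\subsection{The Hennessy--Milner Property in Context}

For the converse we run many tests side by side. An additional factor may serve as memory, and so spoil the other tests. We prevent this as follows. Call a context \emph{lazy} if, under every enabled joint action, every state $h$ has a successor $h'$ with $h'\sim_i h$ for all $i\in A$. Products of lazy contexts are lazy.

\begin{lemma}\label{lem:lazy}
\begin{enumerate}
\item If $\cH$ is lazy and $\varphi$ has no atoms of $\cH$, then $(s,h)$ satisfies $\varphi$ in $\G\times\cH$ iff $s$ satisfies $\varphi$ in $\G$.
\item Let $C\in\{\all,\pas\}$ and $s\not\cong_C s'$. Then there are a lazy $\cH\in C$, a state $h$ with a self-loop under every enabled joint action, and an $A$-formula that is true at $(s,h)$ and false at $(s',h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Erase the atoms of $\cH$, and apply Lemma~\ref{lem:match} to the relation that links $s$ to every $(s,h)$. A strategy $\sigma$ of $\G$ can be paired with any strategy of $\cH$, and the resulting outcomes project to outcomes of $\sigma$. Conversely, given $(s,h)$ and a strategy $\tau$ of the product, let $\sigma_i$ be the first component of $\tau_i(\cdot,[h]_i)$. By laziness, each outcome of $\sigma$ at $s$ lifts to an outcome of $\tau$ at $(s,h)$ whose second component starts at $h$ and stays in $\bigcap_{i\in A}[h]_i$.

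(2) Take $\cH_0\in C$, a state $h_0$ and a formula $\varphi$ that is true at $(s,h_0)$ and false at $(s',h_0)$. Let $\cH$ have the states $(k,b)$, where $k$ is a state of $\cH_0$ and $b$ is a bit that nobody observes. Labels are inherited from $k$, and a fresh atom $\prop{stall}$ holds iff $b=1$. Under an enabled joint action, $(k,b)$ moves to $(k,1)$, and to $(k',0)$ for each successor $k'$ of $k$ under that action. Then $\cH$ is lazy and belongs to $C$, and $h=(h_0,1)$ has the required self-loops.

In $\varphi$, recursively replace each $\coop A\psi$ by $\coop A(XG\neg\prop{stall}\to\psi)$. The products with $\cH$ and with $\cH_0$ have the same strategies. The outcomes in the former that satisfy $XG\neg\prop{stall}$ project onto the outcomes in the latter. By induction, for every state $r$ of $\G$ or $\G'$, the new formula holds at $(r,(k,b))$ iff $\varphi$ holds at $(r,k)$.
\end{proof}

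\begin{theorem}\label{thm:complete}
Between the states of any two iCGS with the same agents and atoms, $\cong_\pas$ is a decentralised bisimulation, and $\cong_\all$ is a decentralised bisimulation with reports.
\end{theorem}
\begin{proof}
Let $R$ be $\cong_\all$. Related states have equal labels. By symmetry, it suffices to find a correct simulator with reports for given $qRq'$ and $\sigma$.

\emph{A context that recognises $R$.} For each pair $(s,s')\notin R$, take a context, a state and a formula $\varphi_{s,s'}$ from Lemma~\ref{lem:lazy}(2), using disjoint atoms for different contexts. Let $\K$ be the product of these contexts, and let $k$ be the tuple of these states. Mark $k$ alone with a fresh atom $\prop{rest}$. Put $\chi_s=\bigwedge_{s':(s,s')\notin R}\varphi_{s,s'}$. By Lemma~\ref{lem:lazy}(1), for every state $u$ of a lazy context $\cU$,
\begin{equation}\label{eq:chi}
\begin{aligned}
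&(\G\times\K\times\cU,(s,k,u))\models\chi_s,\quad\text{and}\\
&(\G'\times\K\times\cU,(s',k,u))\models\chi_s\ \text{ implies }\ sRs'.
\end{aligned}
\end{equation}

\emph{A context that sends signals and collects reports.} Let $\cU$ have the states $(z,w)\in Z\times\prod_{i\in A}O_i$, labelled by the atoms $\prop{sig}_z$ and $\prop{rep}_w$. Agent $i\in A$ observes only $z_i$, and her actions are the elements of $O_i$. Other agents have one action and one observation. When $A$ plays $w'$, the successors are all $(z',w')$ with $z'\in Z$. This context is lazy. Fix a state $u_*=((*,\dots,*),w^0)$.

For $m\ge1$, let $\psi_m$ be the formula
\[
G\,\prop{rest}\ \to\ \bigvee\Big(\bigwedge_{t\le m}X^t\chi_{s_t}\ \wedge\ \bigwedge_{t<m}X^t\big(\prop{sig}_{z^t}\wedge X\,\prop{rep}_{([s_t]_i)_{i\in A}}\big)\Big).
\]
The disjunction ranges over all $z^0,\dots,z^{m-1}$ and $s_0,\dots,s_m$ such that $s_0\in E(q,z^0)$ and $s_{t+1}\in\suc(s_t,\bar z^t)$ for $t<m$.

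In $\G\times\K\times\cU$, let each agent $i\in A$ who sees $z_i$ play $\bar z_i$ in $\G$, play anything in $\K$, and play her current $\G$-observation in $\cU$. By \eqref{eq:chi}, this enforces every $\psi_m$ at $(q,k,u_*)$. Since $qRq'$, the state $(q',k,u_*)$ satisfies $\coop A(\psi_1\wedge\dots\wedge\psi_m)$ for every $m$. There are finitely many strategies, so one strategy $\tau'$ enforces all the $\psi_m$ there.

\emph{The simulator.} Let $\ST_i(z_i)(o')$ and $\rho_i(z_i,o')$ be the $\G'$-component and the $\cU$-component of $\tau'_i(o',[k]_i,z_i)$. Take sequences that satisfy \eqref{eq:one}, and extend them to infinite sequences that still do. Put $w_i^{t+1}=\rho_i(z_i^t,[s'_t]_i)$. Then $(s'_t,k,(z^t,w^t))_{t\ge0}$ is an outcome of $\tau'$ at $(q',k,u_*)$, and it satisfies $G\,\prop{rest}$. So it satisfies a disjunct of $\psi_m$, whose signals must be the given ones. The states $s_t$ of this disjunct satisfy \eqref{eq:two} by \eqref{eq:chi}, and they satisfy \eqref{eq:three} because of the atoms $\prop{rep}_w$.

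For $\cong_\pas$, omit the component $w$, the choices in $\cU$, and the atoms $\prop{rep}_w$. Then $\K\times\cU$ is passive, and the same argument gives \eqref{eq:two}.
\end{proof}

\subsection{Discussion}

We now compare $\cong_\all$ with $A$-bisimilarity. For a single agent, such as the attacker in the case study of \cite{BCDJK}, the preservation theorem extends to all contexts.

\begin{proposition}\label{prop:single}
If $|A|=1$, then $A$-bisimilar states are related by $\cong_\all$.
\end{proposition}
\begin{proof}
Let $A=\{i\}$, so that $C_A(s)=[s]_i$, and let $R$ be an $A$-simulation. Suppose that $o'\in O_i'$ meets the range of $R$. By (b) and (d), all states related to members of $o'$ lie in one observation $f(o')$. Given $qRq'$ and $\sigma$, put $\rho_i(z,o')=f(o')$. Let $\ST_i(z)(o')$ be the action at $o'$ of a strategy that (c) provides for $\bar z$ and a related pair in $f(o')\times o'$. For other $o'$, define both maps arbitrarily.

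Given \eqref{eq:one}, take $s_0=q$ in the objective semantics, and obtain $s_0$ from (b) in the subjective one. Inductively, $s_tRs'_t$ gives $[s_t]_i=f([s'_t]_i)$, and (c) gives $s_{t+1}$. So $R$ is a decentralised simulation with reports. Apply this to an $A$-bisimulation and its converse, and use Theorem~\ref{thm:sound}.
\end{proof}

For two agents, the two relations can allow very different reductions.

\begin{theorem}\label{thm:size}
Let $Ag=A=\{1,2\}$. For each $n\ge2$ there is an iCGS $\N_n$ with $n^2+1$ states, among them a state $\iota$, such that $(\N_n,\iota)$ is $A$-bisimilar to $(\N_2,\iota)$, while every $(\G',q')\cong_\all(\N_n,\iota)$ has at least $n^2$ states.
\end{theorem}
\begin{proof}
The states are $\iota$ and the pairs $(u,v)\in\{1,\dots,n\}^2$. Nobody has any choice. The state $\iota$ moves to every pair, and every pair loops. Both agents recognise $\iota$. At $(u,v)$, agent 1 observes $u$ and agent 2 observes $v$. The only atom holds at the pairs $(u,u)$. Relate the states $\iota$ of $\N_n$ and $\N_2$, and relate all pairs with equal labels. In each structure the pairs form one class $C_A$, and both labels occur in every row and column. Hence this is an $A$-bisimulation.

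Suppose $(\G',q')\cong_\all(\N_n,\iota)$, and let $\sigma$ be the only strategy of $\N_n$. By Theorem~\ref{thm:complete}, there is a correct simulator $(\ST,\rho)$ for $(\iota,q',\sigma)$. Put $\sigma'=\ST(*,*)$, and take a correct simulator $(\ST',\rho')$ for $(q',\iota,\sigma')$ in the opposite direction. We use only the signal $*$, and drop it from the notation.

The second simulator matches $\iota,(u,v),(u,v)$ with a sequence in $\G'$ that starts in $E(q')$ and follows $\sigma'$. Its middle state $s'_{uv}$ has the label of $(u,v)$ and the observations $\rho'_1(u)$ and $\rho'_2(v)$. The first simulator matches this sequence back into $\N_n$. So the pair $(\rho_1\rho'_1(u),\rho_2\rho'_2(v))$ has the label of $(u,v)$. In other words, $\rho_1\rho'_1(u)=\rho_2\rho'_2(v)$ iff $u=v$. Hence $\rho'_1$ and $\rho'_2$ are injective on $\{1,\dots,n\}$, and the $n^2$ states $s'_{uv}$ are distinct.
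\end{proof}

\section{Computational Complexity}\label{sec:complexity}

\begin{theorem}\label{thm:main}
Given $\G,q,\G',q'$ and $A$, deciding whether $(\G,q)\cong_C(\G',q')$ is
\begin{enumerate}
\item PSPACE-complete for $C=\all$;
\item NEXPTIME-complete for $C=\pas$;
\item co-r.e.-complete for $C=\mem$.
\end{enumerate}
The lower bounds hold even if $Ag=A=\{1,2\}$, the structures have the same states, $q=q'$, and the identity is an $A$-bisimulation between them.
\end{theorem}

We prove the upper bounds first. We then give a construction that disposes of nested modalities, and use it in three reductions.

\subsection{Upper Bounds}

Simulators are tables of exponential size. Those with reports can be compressed, which explains why the larger class of contexts gives the lower complexity.

\begin{lemma}\label{lem:normal}
If there is a correct simulator with reports for $(q,q',\sigma)$, then there is one such that, for some maps $f_i$ and $g_i$ and all $z_i\ne*$,
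\[
\rho_i(z_i,o')=f_i(o'),\qquad \ST_i(z_i)(o')=g_i\big(o',\,z_i(f_i(o'))\big).
\]
\end{lemma}
\begin{proof}
Let $(\ST,\rho)$ be correct, and fix $i$ and $o'$. We claim that some $o\in O_i$ has the following property: for each $a\in d(i,o)$ there is $y\in\Str_i(\G)$ with $\rho_i(y,o')=o$ and $y(o)=a$. Otherwise, choose for every $o$ an action $a_o$ for which no such $y$ exists. The strategy $y:o\mapsto a_o$ then gives a contradiction at $o=\rho_i(y,o')$.

Let $f_i(o')$ be such an observation, with witnesses $y_{i,o',a}$, and put $g_i(o',a)=\ST_i(y_{i,o',a})(o')$. Define a new simulator by the displayed equations, keeping the old values at $*$.

Suppose that $(z^t)$ and $(s'_t)$ satisfy \eqref{eq:one} for the new simulator. Replace each $z_i^t\ne*$ by $y_{i,o',a}$, where $o'=[s'_t]_i$ and $a=z_i^t(f_i(o'))$. With these signals, $(s'_t)$ satisfies \eqref{eq:one} for the old simulator, since the actions at each $s'_t$ and the positions of $*$ are unchanged. Take a matching sequence $(s_t)$. For each replaced signal, \eqref{eq:three} gives $[s_t]_i=f_i(o')$, so $z_i^t$ and its replacement prescribe the same action $a$ at $s_t$. Hence $(s_t)$ satisfies \eqref{eq:two} and \eqref{eq:three} for the original signals and the new simulator.
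\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix $R$, a triple $(q,q',\sigma)$ and a simulator. Along sequences that satisfy \eqref{eq:one}, define
\[
D_0=E(q,z^0)\cap R^{-1}(s'_0),\qquad
D_{t+1}=R^{-1}(s'_{t+1})\cap\bigcup_{s\in D_t}\suc(s,\bar z^t).
\]
With reports, restrict the union to the states $s$ that have the observations required by \eqref{eq:three}. The simulator is incorrect iff $D_m$ can be empty for some $m\ge1$. This is a reachability question on pairs $(s'_t,D_t)$. It can be answered in exponential time. If the simulator has the form of Lemma~\ref{lem:normal}, it has a description of polynomial size, and Savitch's theorem gives polynomial space.

We now use Theorems~\ref{thm:sound} and~\ref{thm:complete}. For $\pas$, guess a relation $R$ that contains the input pair. Guess a simulator for each of the exponentially many triples, in both directions, and check them all. For $\all$, loop in polynomial space over relations, triples, and simulators of the form in Lemma~\ref{lem:normal}. For $\mem$, inequivalence is recursively enumerable: try all $k$, all states of $\M_k$ and all formulas, using decidability of model checking \cite{Sch04}.
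\end{proof}

\subsection{Masking Nested Modalities}

From now on $Ag=A=\{1,2\}$. A \emph{balanced pair} consists of two iCGS $\cP,\Q$ with the same states, observations and labels, and a state $\iota$, such that:
\begin{itemize}
\item in both structures, $\iota$ has no incoming transition, has one enabled joint action, and forms an observation by itself for each agent;
\item for each strategy $\sigma$ of either structure, the other has a strategy $\sigma'$ with $\suc(s,\sigma')\subseteq\suc(s,\sigma)$ for all states $s$.
\end{itemize}
The second condition makes the identity an $A$-bisimulation.

For a context $\cH$, write $\cP\preceq_\cH\Q$ if for every strategy $\tau$ of $\cP\times\cH$ there is a strategy $\tau'$ of $\Q\times\cH$ with the following property. For each run following $\tau'$ from a state $(\iota,h)$, some run following $\tau$ from $(\iota,h)$ has the same sequence of labels and, unless $\cH$ has no atoms, the same $\cH$-component.

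\begin{lemma}\label{lem:mask}
From a balanced pair $\cP,\Q$ one can compute in polynomial time a balanced pair $\widehat\cP,\widehat\Q$, with the same state $\iota$ and one new atom $\prop{exit}$, such that the following hold for every context $\cH$ and each of its states $h$.
\begin{enumerate}
\item If $\cP\preceq_\cH\Q$ and $\Q\preceq_\cH\cP$, then $(\widehat\cP\times\cH,(\iota,h))\equiv(\widehat\Q\times\cH,(\iota,h))$.
\item If $\cP\times\cH$ and $\Q\times\cH$ disagree at $(\iota,h)$ on a formula $\coop A\psi$, where $\psi$ has no strategic modality, then $\widehat\cP\times\cH$ and $\widehat\Q\times\cH$ disagree there on $\coop A(G\neg\prop{exit}\to\psi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe $\widehat\cP$; the structure $\widehat\Q$ is built in the same way. The states are $\iota$, a state $e$ labelled $\prop{exit}$, and two kinds of \emph{inner} states. For $s,r\ne\iota$ and $b\in\{0,1\}$, these are:
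\begin{itemize}
\item the \emph{copy} $(s,b)$, with the observations and the label of $s$;
\item the \emph{decoy} $\langle s,r\rangle$, with the observations of $s$ and the label of $r$.
\end{itemize}
Both agents recognise $\iota$ and $e$, and have no choice there. At inner states they have their actions from $\cP$, and agent 1 has two more, $\mathit{key}_0$ and $\mathit{key}_1$.

The state $\iota$ moves to both copies of each of its successors in $\cP$, and $e$ loops. Every inner state moves to $e$ under every enabled joint action. The remaining transitions are as follows.
\begin{itemize}
\item Under a joint action of $\cP$, the copy $(s,b)$ moves to both copies of each successor of $s$ under that action.
\item Under $\mathit{key}_{1-b}$, it moves to every copy. Under $\mathit{key}_b$, it has no successor besides $e$.
\item Under every enabled joint action, $\langle s,r\rangle$ moves to all decoys $\langle s,r'\rangle$.
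\end{itemize}

\emph{The new pair is balanced.} Given a strategy of $\widehat\cP$, replace its keys by enabled actions of $\cP$, translate the result to $\Q$, and put the keys back. At decoys, at $e$, and where a key is played, the successors in the two structures coincide. Elsewhere the inclusion is inherited. The other direction is symmetric.

\emph{Keys do not help from $\iota$.} For a strategy $\tau$ of $\widehat\cP\times\cH$, let $\tau^-$ be a strategy of $\cP\times\cH$ obtained by replacing the keys by enabled actions, keeping the actions in $\cH$. Every run following $\tau^-$ from a state $(\iota,h_0)$ \emph{lifts} to a run following $\tau$: use the copy with bit $1-c$ whenever $\tau$ plays $\mathit{key}_c$, and either copy otherwise. This is well defined because the bit is not observed. Conversely, a strategy of $\cP\times\cH$ \emph{extends} to $\widehat\cP\times\cH$ by any choice of $\cH$-actions at $e$. The runs of the extension that start from $(\iota,h_0)$ and avoid $e$ project to runs of the original strategy. The same holds for $\Q$. These two facts prove (2).

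\emph{Proof of (1).} Assume first that $\cH$ has an atom. For each state $h$ of $\cH$, relate $(p,h)$ in $\widehat\cP\times\cH$ to $(p',h)$ in $\widehat\Q\times\cH$ if $p=p'\in\{\iota,e\}$, or if $p,p'$ are inner states with equal labels. In the objective semantics, require these inner states to be copies. We check one direction of Lemma~\ref{lem:match}; the other is symmetric. Let $\tau$ be a strategy of $\widehat\cP\times\cH$. In all cases, the response $\tau'$ plays as $\tau$ does when $e$ is observed.

\emph{Case 1: $p=p'=e$.} The outcomes coincide.

\emph{Case 2: inner states, objective semantics.} Let $p'=(s',b')$. At $(p',h)$, let $\tau'$ play $\mathit{key}_{b'}$, together with the $\cH$-actions that $\tau$ plays at $(p,h)$. Each outcome has the form $(p',h)(e,h_1)(e,h_2)\ldots$. Then $(p,h)(e,h_1)(e,h_2)\ldots$ is an outcome of $\tau$.

\emph{Case 3: inner states, subjective semantics.} Let $p$ have the observations of $s$. When agent $i$ is in an inner state and observes $\omega$ in $\cH$, let $\tau'$ play the $\cH$-action of $\tau_i([s]_i,\omega)$, and anything in $\widehat\Q$. In an outcome of $\tau'$ at $(p',h)$, replace each inner state by a decoy $\langle s,r\rangle$ with the same label. The result follows $\tau$. It starts in $E((p,h))$, because neither agent distinguishes these decoys from $p$.

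\emph{Case 4: $p=p'=\iota$.} Apply $\cP\preceq_\cH\Q$ to $\tau^-$, and let $\tau'$ extend the resulting strategy. An outcome of $\tau'$ that avoids $e$ is matched by projecting it, using $\preceq_\cH$, and lifting. Now suppose that an outcome first visits $e$ at time $m$, in the state $(e,h_m)$. Then $m\ge2$. Project the part before time $m$, and prolong it to a run of the strategy in $\Q\times\cH$ that has $h_m$ as its $\cH$-state at time $m$. Match and lift this run. The lifted run is in a copy at time $m-1$, so it may move to $(e,h_m)$ instead. From there it continues like the given outcome.

If $\cH$ has no atoms, enlarge the relation by allowing different $\cH$-states whenever $p,p'\ne\iota$. In Cases 1--3, the $\widehat\cP$-component of the matching run is possible whatever the agents play. So $\tau'$ may act arbitrarily in $\cH$, and we complete that component by any run of $\cH$ that starts at the given state and agrees with $\tau$. In Case 4, the lifted run keeps its own $\cH$-component, which is continued in agreement with $\tau$ after the move to $e$.
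\end{proof}

\subsection{Passive Contexts}

A \emph{constraint system} consists of a length $m$, a finite nonempty set $T$ of tiles, and a list of constraints. A constraint $\kappa$ is given by relations $B^\kappa_1,\dots,B^\kappa_m\subseteq\{0,1\}^2$ and $C^\kappa\subseteq T^2$. It \emph{applies} to words $x,y\in\{0,1\}^m$ if $(x_u,y_u)\in B_u^\kappa$ for all $u$. For $W\subseteq\{0,1\}^m$, a \emph{solution on $W$} is a pair of maps $f,g:\{0,1\}^m\to T$ such that $(f(x),g(y))\in C^\kappa$ whenever $x\in W$ and $\kappa$ applies to $x,y$. A \emph{solution} is a solution on $\{0,1\}^m$. We always include two vacuous constraints $\kappa_0,\kappa_1$, where $\kappa_j$ applies iff $y_1=j$, and $C^{\kappa_j}=T^2$.

\begin{lemma}\label{lem:passive}
From a constraint system one can compute in polynomial time a balanced pair $\G,\G'$ such that:
\begin{enumerate}
\item if there is a solution on every set of at most $N$ words, then $(\G\times\cH,(\iota,h))\equiv(\G'\times\cH,(\iota,h))$ for all passive $\cH$ with at most $N$ states and all $h$;
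\item if there is no solution, then $(\G,\iota)\not\cong_\pas(\G',\iota)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build a balanced pair $\cP,\Q$, and take $\G=\widehat\cP$ and $\G'=\widehat\Q$. The states are $\iota$, the pairs $(u,v)\in\{1,\dots,m\}^2$, a sink $\mathit{ok}$, and a sink for each constraint $\kappa$. The sink $\kappa$ is labelled by an atom $\prop{bad}_\kappa$, and no other state has a label. The state $\iota$ moves to every pair. At $(u,v)$, agent 1 observes $u$ and agent 2 observes $v$. The sinks form one observation for each agent, and offer no choice.

At $(u,v)$ the sink $\mathit{ok}$ is always a successor. In $\cP$ there are three kinds of action there.
\begin{itemize}
\item \emph{Bits.} If the agents play bits $a,b$, then $\kappa$ is a successor iff $u=v$ and $(a,b)\notin B_u^\kappa$.
\item \emph{Tiles.} If they play $t,t'\in T$, then $\kappa$ is a successor iff $(t,t')\notin C^\kappa$.
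\item \emph{Proxies.} If agent 1 plays a pair $(a,b)\in\{0,1\}^2$ and agent 2 plays $\mathit{pass}$, then the successors are those for the bits $a,b$.
\end{itemize}
If the two actions have different kinds, every sink is a successor. The structure $\Q$ is $\cP$ without the bit actions.

\emph{The pair is balanced.} Every strategy of $\Q$ is one of $\cP$. Given a strategy $\sigma$ of $\cP$, replace each bit of agent 2 by $\mathit{pass}$. Replace a bit $a=\sigma_1(u)$ by $(a,\sigma_2(u))$ if $\sigma_2(u)$ is a bit, and by $(a,0)$ otherwise. Where the original actions had the same kind, the successors are unchanged. Elsewhere every sink was already a successor.

Let $\Out(\sigma_1,\sigma_2)$ be the set of constraints $\kappa$ that are successors of some $(u,v)$ under $(\sigma_1,\sigma_2)$. It contains every constraint unless the two strategies use one and the same kind of action at all pairs. We identify a strategy of one agent that uses only bits with a word of length $m$. For words $x,y$, we have $\kappa\notin\Out(x,y)$ iff $\kappa$ applies to $x,y$.

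(1) Keeping the strategy shows $\Q\preceq_\cH\cP$. Conversely, as $\cH$ is passive, a strategy of $\cP\times\cH$ amounts to a strategy $\tau_i^\omega\in\Str_i(\cP)$ for each agent $i$ and each of her observations $\omega$ in $\cH$. Let $W$ be the set of words among the $\tau_1^\omega$. Then $|W|\le N$, so there is a solution $f,g$ on $W$.

Replace each word $x$ of agent 1 by the strategy that plays the tile $f(x)$ at all pairs. Likewise replace each word $y$ of agent 2 using $g(y)$. Keep the strategies that use no bits, and replace all others by arbitrary strategies of $\Q$. No set $\Out(\tau_1^{\omega},\tau_2^{\omega'})$ grows. For two words, this is the definition of a solution on $W$. For two strategies without bits, nothing has changed. In every other case the set already contained all constraints.

Hence a run of the new strategy from a state $(\iota,h)$ becomes a run of the old one after changing only its pair $(u,v)$. This affects neither the labels nor the $\cH$-component. So $\cP\preceq_\cH\Q$, and Lemma~\ref{lem:mask}(1) applies.

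(2) Let $\cH$ be the passive context whose states are the pairs of words $(x,y)$, with all possible transitions. Agent 1 observes $x$, agent 2 observes $y$, and the atom $\prop{in}_\kappa$ holds iff $\kappa$ applies to $x,y$. Put
\[
\psi=X\bigwedge_\kappa(\prop{in}_\kappa\to X\neg\prop{bad}_\kappa).
\]
In $\cP\times\cH$ the agents enforce $\psi$ at $(\iota,h)$ by playing the words they see. Suppose that strategies $\tau_1^x,\tau_2^y$ enforce it in $\Q\times\cH$. Then $\kappa\notin\Out(\tau_1^x,\tau_2^y)$ whenever $\kappa$ applies to $x,y$. One of $\kappa_0,\kappa_1$ always applies, so all these strategies use one and the same kind of action.

Suppose that they use proxies, and fix $x$. Then $\tau_1^x$ spells two words $x',y'$, and $\Out(\tau_1^x,\tau_2^y)=\Out(x',y')$ for every $y$. This set contains $\kappa_j$ for $j=1-y'_1$. Any $y$ with $y_1=j$ gives a contradiction. So they use tiles. Looking at the state $(1,1)$, we see that $f(x)=\tau_1^x(1)$ and $g(y)=\tau_2^y(1)$ form a solution, contrary to the assumption. Thus Lemma~\ref{lem:mask}(2) applies.
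\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(2)]
The following problem is NEXPTIME-complete (see \cite{vEB97}). We are given tiles $T$, horizontal and vertical compatibility relations on $T$, and a word $t_0\ldots t_{n-1}$ of tiles. We ask whether the $2^n\times2^n$ square has a tiling whose first row begins with this word.

Take $m=2n$, and read a word as the two binary coordinates of a cell. Besides $\kappa_0,\kappa_1$, use the following constraints, for all $j<n$.
\begin{itemize}
\item If $x=y$, the two tiles are equal.
\item If the first coordinates of $x$ and $y$ are $w01^j$ and $w10^j$ for some common prefix $w$, and the second coordinates agree, the tiles are horizontally compatible.
\item The same holds with the coordinates exchanged, for vertical compatibility.
\item If $x$ is the cell $(j,0)$, the first tile is $t_j$.
\end{itemize}
Each premise is a conjunction of conditions on the pairs $(x_u,y_u)$, as required. The solutions are exactly the pairs $(f,f)$ in which $f$ is a tiling of the required kind. By Lemma~\ref{lem:passive}, one exists iff $(\G,\iota)\cong_\pas(\G',\iota)$.
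\end{proof}

The same lemma shows that testing small passive contexts is not enough.

\begin{theorem}\label{thm:large}
For every $n\ge1$ there are two-agent structures $(\G,\iota)$ and $(\G',\iota)$ of size polynomial in $n$ that are $A$-bisimilar, and are equivalent in every passive context with fewer than $2^n$ states, but are not related by $\cong_\pas$.
\end{theorem}
\begin{proof}
Take $m=n$ and $T=\{0,1\}$, and read words as numbers. Require $f(0)=0$, $f(2^n-1)=1$, and $f(x)=g(y)$ whenever $y\in\{x,x+1\}$. As above, this takes $O(n)$ constraints. There is no solution, since $f$ would be constant. If $W$ omits a number $c$, we get a solution on $W$ by putting $f(x)=g(x)=1$ for $x>c$, and $f(x)=g(x)=0$ otherwise. Apply Lemma~\ref{lem:passive} with $N=2^n-1$.
\end{proof}

\subsection{Arbitrary Contexts}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(1)]
Language equivalence is PSPACE-complete for nondeterministic finite automata in which all states accept \cite{KS90}. Given two such automata, form a graph whose vertices are their transitions, labelled by their letters, with edges between consecutive transitions. Add a vertex with a fresh letter, and an edge to it from every vertex, itself included. For $j=0,1$, let $I_j$ contain this vertex and the initial transitions of automaton $j$. The automata are equivalent iff the finite paths from $I_0$ and from $I_1$ spell the same words. In that case, by K\"onig's lemma, so do the infinite paths.

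The states of $\cP$ and $\Q$ are $\iota$, a state $g$, two sinks labelled by fresh atoms $\prop{left}$ and $\prop{right}$, and the vertices of the graph, with letters as atoms. Each agent has three observations: $\{\iota\}$, $\{g\}$, and the set of all other states. The state $\iota$ moves to $g$, and vertices move along edges. The only choices are at $g$, where each agent plays a bit. The pair $(0,1)$ leads to the sink $\prop{left}$, and $(1,0)$ to the sink $\prop{right}$. The pair $(j,j)$ leads to the vertices of $I_j$ in $\cP$, and to those of $I_{1-j}$ in $\Q$. Exchanging $(0,0)$ and $(1,1)$ shows that the pair is balanced.

Suppose that the automata are equivalent. In any context $\cH$, keep the same strategy. In a run, a path from one of the sets $I_j$ can be replaced by an equally labelled path from the other, and no observation changes. So $\cP\preceq_\cH\Q$ and $\Q\preceq_\cH\cP$.

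Otherwise we may assume, by symmetry, that a word $w_0\ldots w_\ell$ is spelled from $I_1$ but not from $I_0$. In the context $\cH_{\mathrm{bits}}$ of Example~\ref{ex:xor}, consider
\[
X\Big((\prop{in}_{01}\to X\prop{left})\wedge(\prop{in}_{10}\to X\prop{right})\wedge\big(\prop{in}_{00}\to X\neg\textstyle\bigwedge_{t\le\ell}X^tw_t\big)\Big).
\]
The first two conjuncts are enforced iff each agent plays at $g$ the bit she sees. That strategy enforces the third conjunct in $\cP\times\cH_{\mathrm{bits}}$, but not in $\Q\times\cH_{\mathrm{bits}}$. By Lemma~\ref{lem:mask}, $(\widehat\cP,\iota)\cong_\all(\widehat\Q,\iota)$ iff the automata are equivalent.
\end{proof}

\subsection{Private Memories}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(3)]
The standard encoding of Turing machines by tiles (see \cite{vEB97}) shows that the following problem is r.e.-complete. We are given tiles $T$, compatibility relations, and two distinct tiles $t_0,t_1$. We ask whether, for some $n\ge1$, the $n\times n$ square has a tiling with $t_0$ at $(1,1)$ and $t_1$ at $(n,n)$. In the encoding, the two corners force a border, which encloses a halting computation.

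Let $\Sigma=\{0,1\}^2$. Encode the cell $(a,b)$ by the word in $\Sigma^n$ whose first track has a single 1 at position $a$, and whose second track has a single 1 at position $b$. We use seven constraints on $x,y\in\Sigma^n$ and $t,t'\in T$:
\begin{center}
\begin{tabular}{l|l}
Premise & Requirement\\ \hline
$x=y$ is a cell & $t=t'$\\
$y$ is the cell to the right of the cell $x$ & horizontal compatibility\\
$y$ is the cell above the cell $x$ & vertical compatibility\\
$x=y$ is the cell $(1,1)$ & $t=t_0$\\
$x=y$ is the cell $(n,n)$ & $t=t_1$\\
$x=(0,0)^n$ and $y=(0,0)^n$ & $t'=t_0$\\
$x=(0,0)^n$ and $y=(0,1)^n$ & $t'\ne t_0$
\end{tabular}
\end{center}
The words in the last two rows encode no cells. Hence there are maps $f,g:\Sigma^n\to T$ such that $(t,t')=(f(x),g(y))$ always meets the constraints iff the $n\times n$ square has a tiling as required. Each premise $\kappa$ is recognised, for all $n$ at once, by a fixed complete deterministic automaton over $\Sigma\times\Sigma$.

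From $\iota$, the structure $\cP$ nondeterministically selects $\kappa$, and then generates one pair of letters per step. A \emph{reading state} stores $\kappa$, the current pair of letters, and the state of the automaton after reading that pair. There agent 1 observes only the first letter, and agent 2 only the second. A reading state can always generate any further pair. If the automaton accepts, it can also move to an \emph{answer state} for $\kappa$.

The answer states form a single observation for each agent, and they are the only states with choices. The agents play tiles $t,t'$. An unlabelled sink is always a successor, and a sink labelled $\prop{fail}$ is a successor iff $(t,t')$ violates the requirement of $\kappa$. The sinks form one further observation, and $\prop{fail}$ is the only atom. The structure $\Q$ differs only in that agent 1 chooses both tiles, while agent 2 has one action. In both structures a strategy is just a pair of tiles, so the pair is balanced.

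The only label sequences from $\iota$ are $\emptyset^\omega$, which occurs under every strategy, and $\lambda_n=\emptyset^{n+2}\{\prop{fail}\}^\omega$ for $n\ge1$. Fix a strategy and an initial memory state in a product with $\M_k$. Each agent's answer is then a function of the word that she has read. In $\Q\times\M_k$ every $\lambda_n$ occurs, because the answer of agent 1 to $(0,0)^n$ violates one of the last two constraints. In $\cP\times\M_k$, the sequence $\lambda_n$ occurs unless the two answer functions on $\Sigma^n$ meet all the constraints.

If no square has a tiling as required, all strategies in both products therefore produce all these label sequences. As $\M_k$ has no atoms, $\cP\preceq_{\M_k}\Q$ and $\Q\preceq_{\M_k}\cP$ for every $k$.

If the $n\times n$ square has such a tiling, take $k$ large enough to store any word of length at most $n$. In $\cP\times\M_k$, let each agent clear her memory at $\iota$, store the first $n$ letters that she reads, and answer by $f$ or $g$ if she has stored $n$ letters. This excludes $\lambda_n$, and so enforces $X^{n+1}(X\prop{fail}\to\prop{fail})$. No strategy in $\Q\times\M_k$ does so. By Lemma~\ref{lem:mask}, $(\widehat\cP,\iota)\cong_\mem(\widehat\Q,\iota)$ iff no square has a tiling as required.
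\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined how far the preservation theorem of \cite{BCDJK} extends to synchronous products of finite structures. For one agent it holds in every context. For two agents it does not, and a bisimulation is of no help, in the worst case, in deciding whether a reduction is safe in context.

This limits any attempt to refine Definition~\ref{def:old}. A refinement that can still be checked within the polynomial hierarchy cannot accept exactly the bisimilar pairs that are safe in all contexts, unless the hierarchy equals PSPACE. For passive contexts, no exact criterion has short, efficiently checkable certificates, since $\mathrm{NP}\ne\mathrm{NEXPTIME}$. For private memories, no exact criterion is decidable. On the positive side, decentralised bisimilarity with reports is decidable, and it guarantees equivalence for every finite amount of private memory.

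{\bf Future Work.} We have not treated interleaving composition, or formulas that mix several coalitions. Our lower bounds concern two agents, and leave open the exact complexity of $\cong_\pas$ for one agent on inputs that need not be bisimilar. It would also be useful to find conditions on protocol descriptions from which the maps of Lemma~\ref{lem:normal} can be read off directly.

\end{document}
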